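# Estimation of spectral densities over critical Besov classes: a minimax exponent that depends on the radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation, in Kullback–Leibler discrepancy, of the spectral density $f$ of a stationary Gaussian sequence when $\log f$ lies in a Besov ball $B^s_{p,q}(M)$. The usual condition $s>1/p$ keeps $f$ away from zero and infinity. We find the minimax rate on the critical line $s=1/p$, where $f$ may have poles and zeros at unknown frequencies. For $q<\infty$ the rate is $n^{-2s/(2s+1)}$. For $q=\infty$ the exponent depends on the radius: it equals $\min\{2s/(2s+1),\,1-M/M_c\}$, with an extra factor $\log n$ in the risk exactly at the elbow, and the risk is infinite for $M\ge M_c$. The critical radius $M_c$ is given by an ergodic optimization problem for the doubling map. A strictly positive estimator attains these rates adaptively.

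## 1 Introduction

Spectral densities met in applications often range over several orders of magnitude, and long memory or persistent cycles make them unbounded. It is therefore natural to place smoothness assumptions on $\log f$, and to use a loss that can be finite when $f$ is not square integrable.

Bigot, Biscay Lirio, Loubes and Muñiz Alvarez [2] proposed such a framework. They consider the classes $F^s_{p,q}(M)=\exp B^s_{p,q}(M)$ and the Kullback–Leibler discrepancy $\Delta$ between non-negative functions. For estimators based on information projection, they state the rate $n^{-2s/(2s+1)}$ when $p=q=2$ and $s>1/2$, and the adaptive rate $(n/\log n)^{-2s/(2s+1)}$ when $1\le p\le2$ and $s>1/2+1/p$. In both cases $\log f$ is bounded, and $M$ only affects constants. However, a pole $|\omega-\omega_0|^{-\alpha}$ gives $\log f$ a logarithmic singularity, whose regularity is exactly $B^{1/p}_{p,\infty}$. This paper asks what becomes of the problem of [2] at $s=1/p$.

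The available results do not cover this case. The wavelet estimators of Neumann [17] and of Fryzlewicz, Nason and von Sachs [8] are analysed in $L_2$ for bounded spectra. The white noise approximation of Golubev, Nussbaum and Zhou [9] needs $f$ bounded above and below. Butucea, Delmas, Dutfoy and Fischer [4] prove sharp aggregation inequalities for the loss $\Delta$, assuming that $\log f$ has Sobolev regularity above $1/2$. Comte [5] extends model selection to long memory, but her $L_2$ loss requires $f\in L_2$. Soulier [20] and Rousseau, Chopin and Liseo [19] treat one pole of parametric form at frequency zero, under losses that measure relative error. Hidalgo and Soulier [11] estimate the position and exponent of one pole.

We determine the minimax risk on the critical line up to constants, and find that for $q=\infty$ the radius enters the exponent. As $M$ grows, the rate is first the classical one, then picks up one logarithm, then deteriorates continuously. From a finite radius $M_c$ onwards, every estimator has infinite maximal risk. To our knowledge this phenomenon has not been described before.

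The upper bound must allow any number of singularities of arbitrary shape, and densities outside $L_2$. We obtain it from an oracle inequality in Hellinger distance that holds for every integrable spectral density. A convex projection then makes the estimator positive and converts this bound into one for $\Delta$, with no logarithmic loss.

Several ingredients are borrowed. Coupling two Gaussian sequences by filtering one white noise is due to Gray, Neuhoff and Shields [10]. Penalized selection of a dyadic partition follows Donoho [7] and Barron, Birgé and Massart [1], and the approximation scheme goes back to Birman and Solomyak [3]. The noise level is estimated from local averages of the periodogram, as in [8]. For general comparisons of the Kullback–Leibler and Hellinger losses with unbounded ratios, see Wong and Shen [22] and Kaji [15].

Section 2 defines the model, the classes and the estimator. Section 3 states the rates, and Section 4 computes $M_c$ for one wavelet. The proofs are in the Appendix.

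The letters $c,C$ stand for positive constants that never depend on $n$, on a resolution level, or on the particular member of a class.

## 2 Statistical framework

### 2.1 The model

**Assumption 1.** We observe $X_1,\dots,X_n$, $n\ge4$, from a real stationary Gaussian sequence with unknown mean and covariances
$$\operatorname{cov}(X_0,X_t)=\int_0^1f(\omega)\cos(\pi t\omega)\,d\omega,\qquad f\ge0,\quad f\in L_1([0,1]).$$

Here $[0,1]$ is a half period, whereas it is a full period in [2]. With our convention every non-negative integrable function is a spectral density, with no symmetry constraint. In Fourier computations, functions on $[0,1]$ are extended to be even and $2$-periodic. No summability of the covariances is assumed.

We write $\|\cdot\|$ for the norm of $L_2([0,1])$ and $\langle w\rangle_E=|E|^{-1}\int_Ew$. The loss is
$$\Delta(f;\tilde f)=\int_0^1\Big(f\log\frac f{\tilde f}-f+\tilde f\Big)\ \ge\ \Big\|\sqrt f-\sqrt{\tilde f}\Big\|^2. \tag{2.1}$$
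The minimax risk of a class $\mathcal F$ is $R_n(\mathcal F)=\inf_{\tilde f}\sup_{f\in\mathcal F\cap L_1}\mathbb E\,\Delta(f;\tilde f)$.

### 2.2 The critical classes

Let $0<p<\infty$ and $0<q\le\infty$.

**Assumption 2.** The wavelet $\psi$ comes from an orthonormal multiresolution analysis, has compact support, and belongs to the Hölder class $C^\gamma$ for some $\gamma>s$.

Put $\gamma_1=\min(\gamma,1)$. Fix an integer $l_0\ge1$ such that $\psi$ is supported in an interval of length less than $2^{l_0}$. The constant $1$ and the $1$-periodized wavelets $\psi_{j,k}$, $j\ge0$, $0\le k<2^j$, form an orthonormal basis of $L_2([0,1])$. For $g=a+\sum b_{j,k}\psi_{j,k}$, define as in [2]
$$\|g\|_{s,p,q}=|a|+\Big\|\big(2^{j(s+1/2-1/p)}\|b_{j,\cdot}\|_{\ell_p}\big)_{j\ge0}\Big\|_{\ell_q},\qquad F^s_{p,q}(M)=\{e^g:\|g\|_{s,p,q}\le M\}.$$

Unless stated otherwise, $s=1/p$. We use the notation
$$c_{j,k}=2^{j/2}b_{j,k},\qquad g_j=\sum_kb_{j,k}\psi_{j,k},\qquad G_j=a+\sum_{l<j}g_l .$$
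If $e^g\in F^{1/p}_{p,q}(M)$, then $\|c_{j,\cdot}\|_{\ell_p}\le M$ for every $j$. Introduce the $1$-periodic functions
$$\Phi_p(x)=\max_{\|c\|_{\ell_p}\le1}\sum_{k\in\mathbb Z}c_k\psi(x-k),\qquad S_m(x)=\sum_{l=0}^{m-1}\Phi_p(2^lx).$$
Thus $\Phi_p(x)$ is the norm of $(\psi(x-k))_k$ in $\ell_{p/(p-1)}$ if $p>1$, and in $\ell_\infty$ if $p\le1$. For $l\ge l_0$ periodization causes no overlap, so that
$$\max\{g_l(\omega):\|c_{l,\cdot}\|_{\ell_p}\le M\}=M\Phi_p(2^l\omega). \tag{2.2}$$

**Lemma 2.1.** *There is a number $\kappa_p\ge\int_0^1\Phi_1>0$ such that, for all $m\geq1$,*
$$\kappa_pm\le\max_xS_m(x)\le\kappa_pm+C(\psi).$$

Equivalently, $\kappa_p$ is the maximum of $\int\Phi_p\,d\mu$ over the probability measures $\mu$ invariant under $x\mapsto2x \bmod 1$ (see Jenkinson [13]). We define the **critical radius** by
$$M_c=M_c(p,\psi)=\frac{\log2}{\kappa_p}.$$

### 2.3 Estimation by pruning and convex projection

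Let $N$ be the power of two with $4N\le n<8N$. For $1\le k\le N$ and $1\le t\le4N$, put
$$\omega_k=\frac{k-1/2}N,\qquad w_t=\frac1{\sqrt{2N}}\sin\frac{\pi t}{4N},\qquad e_k(t)=w_te^{i\pi t\omega_k},$$
and, with $\overline X$ the sample mean,
$$Y_k=\sum_{t=1}^{4N}e_k(t)(X_t-\overline X),\qquad U_k=\frac2{\sqrt\pi}|Y_k| .$$
So $U$ is a multiple of the square root of a tapered periodogram. We identify vectors of $\mathbb R^N$ with step functions on the $N$ dyadic intervals of length $1/N$.

Fix a degree $r\ge0$. A partition $\mathcal P$ of $[0,1]$ into dyadic intervals is *admissible* if its cells have length at least $1/N$. Let $V_{\mathcal P}$ be the space of vectors that are, on each cell, polynomials in $k$ of degree at most $r$. Let $\Pi_{\mathcal P}$ be the orthogonal projection onto $V_{\mathcal P}$. Choose an admissible $\widehat{\mathcal P}$ minimizing
$$\|U-\Pi_{\mathcal P}U\|^2+\operatorname{pen}(\mathcal P),\qquad\operatorname{pen}(\mathcal P)=\frac\lambda N\sum_{I\in\mathcal P}\langle U^2\rangle_I,$$
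and set $\hat h=\Pi_{\widehat{\mathcal P}}U$. The criterion is additive over cells, so it is minimized by pruning the dyadic tree from the bottom.

To enforce positivity, we compare arithmetic and geometric means. For $A\ge1$, let
$$\mathcal K_A=\Big\{h\in L_2:\ h\ge0,\ \int_0^1h\ge\frac1A,\ \ \langle h\rangle_I\le A\exp\langle\log h\rangle_I\text{ for all dyadic }I\Big\}.$$
The last constraint is the dyadic version of Hruščev's form [12] of the Muckenhoupt $A_\infty$ condition.

**Lemma 2.2.** *The set $\mathcal K_A$ is closed and convex in $L_2$. The projection $\hat h_A$ of $\hat h$ onto $\mathcal K_A$ is a strictly positive step function on the same $N$ intervals.*

Our estimator is
$$\hat f=\hat h_A^{\,2}. \tag{2.3}$$
It exists for every sample, and the projection is a convex program in $N$ variables.

## 3 Rates of convergence

### 3.1 The minimax risk

For $0<\alpha<1$, define
$$\eta_n(s,\alpha)=\begin{cases}n^{-\frac{2s}{2s+1}}&\text{if }\alpha<\frac1{2s+1},\\[2pt] n^{-\frac{2s}{2s+1}}\log n&\text{if }\alpha=\frac1{2s+1},\\[2pt] n^{-(1-\alpha)}&\text{if }\alpha>\frac1{2s+1}.\end{cases}$$

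**Theorem 3.1.** *Let $0<p<\infty$, $s=1/p$ and $M>0$. Under Assumptions 1 and 2:*

1. *If $M<M_c$, then $R_n(F^s_{p,\infty}(M))\asymp\eta_n(s,M/M_c)$ as $n\to\infty$.*
2. *If $M\ge M_c$, then $R_n(F^s_{p,\infty}(M))=+\infty$ for every $n$.*
3. *If $q<\infty$, then $R_n(F^s_{p,q}(M))\asymp n^{-2s/(2s+1)}$ for every $M$.*

*The same statements hold for the squared Hellinger loss in (2.1).*

The rates have a simple heuristic reading. The strongest pole allowed by the radius $M$ has order $\alpha=M/M_c$. The band at distance about $2^{-l}$ from it carries mass $2^{-l(1-\alpha)}$ and contains about $n2^{-l}$ Fourier frequencies. Its contribution to the risk is therefore $2^{-l(1-\alpha)}(n2^{-l})^{-2s/(2s+1)}$. Summing over $l\le\log_2n$ gives $\eta_n(s,\alpha)$, and at the elbow all bands contribute equally.

Since the radius matters, so does the choice among equivalent Besov norms. This is why $M_c$ involves $\psi$.

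**Remark.** Below the critical line, that is for $s<1/p$, the minimax risk is infinite for all $q$, $M$ and $n$. The short proof is at the end of Section 5.5.

### 3.2 Adaptive estimation

The upper bounds come from two inequalities that involve no smoothness assumption. Let
$$E_r(f,I)=\min_{\deg Q\le r}\int_I(\sqrt f-Q)^2,\qquad\Lambda_n(f)=\inf_{\mathcal P}\sum_{I\in\mathcal P}\Big(E_r(f,I)+\frac{\langle f\rangle_I}n\Big),$$
where the infimum is over all finite dyadic partitions. Note that $\Lambda_n(f)\to0$ for every $f\in L_1$.

**Theorem 3.2.** *There is $\lambda_0(r)$ such that, under Assumption 1 and for $\lambda\ge\lambda_0(r)$,*
$$\mathbb E\|\hat h-\sqrt f\|^2\le C(r,\lambda)\,\Lambda_n(f). \tag{3.1}$$
*Suppose in addition that $\sqrt f\in\mathcal K_A$ and that, for some $\nu>1$ and $B\geq1$,*
$$\int_0^1f\le B,\qquad\langle f^\nu\rangle_I^{1/\nu}\le B\exp\langle\log f\rangle_I\quad\text{for all dyadic }I. \tag{3.2}$$
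*Then*
$$\mathbb E\,\Delta(f;\hat f)\le C(r,\lambda,A,B,\nu)\,\Lambda_n(f). \tag{3.3}$$

There is no remainder term for leakage, and the constant in (3.1) does not depend on $f$.

**Theorem 3.3.** *Suppose that Assumptions 1 and 2 hold with $s=1/p$. Let $r\ge\lfloor s\rfloor(\lceil2s\rceil-1)$ and $\lambda\ge\lambda_0(r)$. For each $p_0<\infty$ there is $A_0(\psi,p_0)$ such that, if $A\ge A_0$, $p\le p_0$ and $M<M_c$, then*
$$\sup_{f\in F^s_{p,\infty}(M)}\mathbb E\,\Delta(f;\hat f)\le C\,\eta_n(s,M/M_c).$$
*For $q<\infty$ and any $M$, the maximal risk over $F^s_{p,q}(M)$ is at most $Cn^{-2s/(2s+1)}$, provided that $A$ exceeds a constant depending on $\psi,p,q,M$.*

In particular, take $\gamma>1$ and $r=1$. Then one estimator attains the minimax rate over $F^{1/p}_{p,\infty}(M)$ for all $1\le p\le2$ and all $M<M_c$, including the elbow. We have not optimized $\lambda_0$ or $A_0$.

## 4 A numerical example

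Take $p=2$ and the Daubechies wavelet with two vanishing moments, whose Hölder exponent is about $0.55$ (see [6]). We show that $\kappa_2=\sqrt2$.

Let $\phi$ be the scaling function, supported on $[0,3]$. Put $\tau=(1+\sqrt3)/2$ and $\Theta(x)=\sum_k\phi(x-k)^2$. For $x\in[0,1]$ and $y=\phi(x)$, the reproduction of affine functions gives $\phi(x+1)=x+\tau-2y$ and $\phi(x+2)=y-x+1-\tau$. Hence
$$\Theta(x)=y^2+(x+\tau-2y)^2+(y-x+1-\tau)^2. \tag{4.1}$$
By the refinement equation, the graph of $\phi$ over $[0,1]$ is the closure of the orbit of $(0,0)$ under the two maps
$$(x,y)\mapsto\Big(\frac x2,\frac{\tau y}2\Big),\qquad(x,y)\mapsto\Big(\frac{x+1}2,\frac{(1-\tau)y+\tau(x+\tau)}2\Big).$$
Checking the vertices shows that both maps send the triangle with vertices $(0,0)$, $(1,\tau)$, $(0,1)$ into itself. At these vertices the convex function (4.1) equals $2$, $2$ and $1+2(2-\tau)^2<2$. Therefore $\max\Theta=\Theta(0)=2$.

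Comparing the projection kernels at two consecutive scales gives $\Phi_2(x)^2=2\Theta(2x)-\Theta(x)$. It follows that $\sum_{l<m}\Phi_2(2^lx)^2\le2m+2$, so that $S_m\le\sqrt{m(2m+2)}$. Also $S_m(0)=\sqrt2\,m$. Thus $\kappa_2=\sqrt2$ and $M_c=(\log2)/\sqrt2\approx0.490$, and Theorem 3.1 reads as follows.

| Radius | Order of $R_n(F^{1/2}_{2,\infty}(M))$ |
|---|---|
| $M<M_c/2\approx0.245$ | $n^{-1/2}$ |
| $M=M_c/2$ | $n^{-1/2}\log n$ |
| $M_c/2<M<M_c$ | $n^{-1+\sqrt2M/\log2}$ |
| $M\ge M_c$ | $+\infty$ |

## 5 Appendix

### 5.1 Technical results for the critical classes

**Proof of Lemma 2.1.** We have
$$|\Phi_p(x)-\Phi_p(y)|\le\sum_k|\psi(x-k)-\psi(y-k)|\le C(\psi)|x-y|^{\gamma_1}.$$
Hence $|S_m(x)-S_m(z)|\le C_0=C_0(\psi)$ whenever $|x-z|\le2^{-m}$. Given $x$ and $y$, there is such a $z$ with $2^mz\equiv y\pmod1$. So $\sigma_m=\max S_m$ satisfies
$$\sigma_m+\sigma_{m'}-C_0\le\sigma_{m+m'}\le\sigma_m+\sigma_{m'}.$$
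By Fekete's lemma, $\kappa_p:=\lim\sigma_m/m=\inf\sigma_m/m=\sup(\sigma_m-C_0)/m$. Finally $\sigma_m\ge m\int_0^1\Phi_p\ge m\int_0^1\Phi_1$. ∎

The next lemma is a John–Nirenberg inequality with the exponent needed for the sharp rate.

**Lemma 5.1.** *Let $f=e^g\in F^{1/p}_{p,q}(M)$. Let $\alpha=M/M_c$ if $q=\infty$, and let $\alpha>0$ be arbitrary if $q<\infty$. For every dyadic interval $I$ of length $2^{-j}$ and every $x>0$,*
$$\sup_I|G_j-\langle g\rangle_I|\le C,\qquad\big|\{\omega\in I:|g(\omega)-\langle g\rangle_I|>x\}\big|\le C|I|e^{-x/\alpha}. \tag{5.1}$$
*If $\alpha<1$, then (3.2) holds uniformly over the class for each $\nu\in(1,1/\alpha)$, and for all measurable $E$,*
$$\int_Ef\le C|E|^{1-\alpha}. \tag{5.2}$$
*If $q=\infty$, $M<M_c$ and $p\le p_0$, then $\sqrt f\in\mathcal K_{A_0}$ for some $A_0=A_0(\psi,p_0)$.*

**Proof.** Fix $t\ge\max(p,1)$. The supports of the wavelets of one level have bounded overlap, so $\|g_l\|_{L_t}\le CM2^{-l/t}$. Thus $\|g-G_l\|_{L_t}\le C2^{-l/t}$, and Hölder's inequality gives
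$$\langle|g-G_l|\rangle_E\le C\quad\text{whenever }|E|\ge2^{-l-1}. \tag{5.3}$$
Moreover,
$$|g_l(\omega)-g_l(\omega')|\le CM\min\{1,(2^l|\omega-\omega'|)^{\gamma_1}\}. \tag{5.4}$$
So $G_j$ has bounded oscillation on $I$. Together with (5.3), this proves the first part of (5.1).

Next, for $l\ge j$,
$$\|G_l-G_j\|_\infty\le\alpha(l-j)\log2+C.$$
For $q=\infty$ this follows from (2.2) and Lemma 2.1, the levels below $l_0$ contributing a constant. For $q<\infty$ it holds because the left side is at most $CM(l-j)^{(1-1/q)_+}$.

Let $E$ be the set in (5.1), assumed to have positive measure. Choose $l\ge j$ with $2^{-l-1}<|E|\le2^{-l}$. Then
$$x\le\big\langle|g-\langle g\rangle_I|\big\rangle_E\le C+\|G_l-G_j\|_\infty\le C+\alpha\log\frac{|I|}{|E|},$$
which completes the proof of (5.1).

Integrating (5.1) gives $\langle f^\theta\rangle_I\le C\exp(\theta\langle g\rangle_I)$ for $0<\theta<1/\alpha$. As $|\int_0^1 g|\le M$, this yields (3.2). Taking $I=[0,1]$ in (5.1) also gives $|\{f>y\}|\le Cy^{-1/\alpha}$, which implies (5.2).

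For the last assertion, apply the above with radius $M_c$, $\alpha=1$, $\theta=1/2$ and $t=\max(p_0,1)$. The constants then depend only on $\psi$ and $p_0$, because $M_c\le\log2/\int_0^1\Phi_1$. Jensen's inequality gives $\int_0^1\sqrt f\ge e^{-M_c/2}$. ∎

**Lemma 5.2.** *In the setting of Lemma 5.1, let $\alpha<1$ and $r\ge\lfloor s\rfloor(\lceil2s\rceil-1)$. There are numbers $d_I\geq0$, indexed by the dyadic intervals, such that*
$$E_r(f,I)\le d_I^2\int_If,\qquad\sum_{|I|=2^{-j}}d_I^{\,p}\le C\quad\text{for all }j.$$

**Proof.** Fix $j$. All sums over $I$ run over the dyadic intervals of length $2^{-j}$. Write $(l,k)\sim I$ if the support of $\psi_{l,k}$ meets $I$. By (5.1) and Jensen's inequality, $e^{G_j}\le C\langle f\rangle_I$ on $I$.

*Levels $l\ge j$.* Fix $\nu\in(1,1/\alpha)$ and $t=\max\{p,2\nu/(\nu-1)\}$. Put $y_I=\langle|g-G_j|^t\rangle_I^{1/t}$. Then
$$y_I\le C\sum_{l\ge j}2^{-(l-j)/t}\Big(\sum_{k:(l,k)\sim I}|c_{l,k}|^p\Big)^{1/p}.$$
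Each $(l,k)$ with $l\ge j$ meets a bounded number of intervals $I$. The triangle inequality for $\|\cdot\|_{\ell_p}^{\min(p,1)}$ therefore gives $\sum_Iy_I^p\le C$. By Hölder's inequality and (3.2),
$$\int_I(\sqrt f-e^{G_j/2})^2\le\int_I(g-G_j)^2(f+e^{G_j})\le Cy_I^2\int_If .$$

*Levels $l<j$.* Put $\mu_l(I)=\max\{|c_{l,k}|:(l,k)\sim I\}$ and
$$\xi_I(\theta)=\sum_{l<j}2^{-\theta(j-l)}\mu_l(I).$$
For any $t'\ge p$ we have $\sum_I\mu_l(I)^{t'}\le C2^{j-l}$. Consequently,
$$\sum_I\xi_I(\theta)^{t'}\le C\quad\text{if }t'\ge p\text{ and }\theta t'>1. \tag{5.5}$$
Choose $\beta$ with $s<\beta<\min(\gamma,\lfloor s\rfloor+1)$, and let $m=\lceil2s\rceil$. Then $\beta p>1$. Also $mp\ge\max(2,p)$, so that $\gamma_1mp>1$. By (5.5), the sequences $x_I=\xi_I(\beta)$ and $x'_I=\xi_I(\gamma_1)^m$ are bounded in $\ell_p$.

Let $\omega_I$ be the left endpoint of $I$ and $z=(G_j-G_j(\omega_I))/2$. On $I$ we have $|z|^m\le Cx'_I$. The Taylor polynomial $Q$ of $z$ at $\omega_I$, of degree $\lfloor s\rfloor$, satisfies $|z-Q|\le Cx_I$ on $I$. In particular $z$ and $Q$ are bounded there, and
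$$\Big|e^z-\sum_{i<m}\frac{Q^i}{i!}\Big|\le C(x_I+x'_I)\quad\text{on }I.$$
This polynomial has degree at most $r$. Multiplying by $e^{G_j(\omega_I)/2}\le C\langle f\rangle_I^{1/2}$ proves the lemma with $d_I=C(x_I+x'_I+y_I)$. ∎

### 5.2 Technical results for the estimator

**Proof of Lemma 2.2.** The geometric mean $h\mapsto\exp\langle\log h\rangle_I$ is concave on non-negative functions. It is upper semicontinuous in $L_2$, being the infimum over $\epsilon>0$ of the continuous functionals $\exp\langle\log(h+\epsilon)\rangle_I$. So $\mathcal K_A$ is closed and convex, and it contains the constant $1$.

By Jensen's inequality, averaging over the $N$ intervals maps $\mathcal K_A$ into itself. It does not increase the distance to $\hat h$. By uniqueness of the projection, $\hat h_A$ is a step function. It is strictly positive because $\int_0^1\log h\ge-2\log A$ on $\mathcal K_A$. ∎

We will use the standard inequality, valid for polynomials of degree at most $r$,
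$$\sup_IQ^2+|I|^2\sup_I(Q')^2\le C(r)\langle Q^2\rangle_I. \tag{5.6}$$
The following lemma reduces the problem to a regression with independent errors.

**Lemma 5.3.** *Let $\mathcal P$ be admissible, and let $v$ be a polynomial of degree at most $r$ on each of its cells. Put $V=\sum_{I\in\mathcal P}\sup_Iv^2$ and $u_k=|v(\omega_k)|$. The sample can be realized together with independent standard circular complex Gaussian variables $Z_1,\dots,Z_N$ in such a way that, with $\zeta_k=2|Z_k|/\sqrt\pi$,*
$$\|u-\sqrt f\|^2+\mathbb E\|U-u\zeta\|^2\le C(r)\big(\|\sqrt f-v\|^2+V/n\big).$$

**Proof.** We first show that, for $|x|\le1$,
$$\sum_{k=1}^N\big(v(\omega_k+x)-v(\omega_k)\big)^2\le CV(1+N|x|). \tag{5.7}$$
Let $\omega'_k\in[0,1]$ be obtained from $\omega_k+x$ by reflection, so that $|\omega'_k-\omega_k|\le|x|$. If both points lie in one cell $I$, then (5.6) bounds the $k$th term by $C\sup_Iv^2\,|x|/|I|$. There are at most $N|I|$ such terms. If the points lie in different cells $I,I'$, the term is at most $2\sup_Iv^2+2\sup_{I'}v^2$, and $\omega_k$ is within $|x|$ of an endpoint of each of these cells. A given cell occurs in this way at most $C(1+N|x|)$ times. This proves (5.7).

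Integrating (5.7) over $|x|\le1/(2N)$ gives $\|u-|v|\|^2\le CV/N$. Since $\||v|-\sqrt f\|\le\|v-\sqrt f\|$, the bound on $\|u-\sqrt f\|$ follows.

Let $(W_t)$ be a real standard Gaussian white noise. For real $h\in L_2$, put
$$X^h_t=\sum_{m\in\mathbb Z}W_{t-m}\int_0^1h(\omega)\cos(\pi m\omega)\,d\omega,\qquad Y^h_k=\sum_{t=1}^{4N}e_k(t)X^h_t .$$
The sequence $X^h$ is linear in $h$ and has spectral density $h^2$. As $U$ does not depend on the mean, we may take $X=X^{\sqrt f}$. Let $Z_k=\sum_te_k(t)W_t$.

The taper satisfies the Princen–Bradley identity [18], $w_t^2+w_{t+2N}^2=1/(2N)$. It gives
$$\sum_te_k(t)\overline{e_l(t)}=\mathbf 1_{k=l},\qquad\sum_te_k(t)e_l(t)=0\qquad(1\le k,l\le N).$$
So the $Z_k$ have the stated law. By Bessel's inequality,
$$\frac1N\sum_k\mathbb E|Y_k-Y^v_k|^2\le\frac1N\sum_{t=1}^{4N}\mathbb E\big(X_t-X_t^v-\overline X\big)^2\le8\|\sqrt f-v\|^2+8\,\mathbb E\overline X^2 .$$
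The decomposition $X=X^{\sqrt f-v}+X^v$ shows that $\mathbb E\overline X^2\le2\|\sqrt f-v\|^2+2V/n$.

Finally, let $K(x)=\frac12|\sum_tw_te^{i\pi tx}|^2$. The second differences of $w$, extended by zero, have $\ell_1$ norm at most $CN^{-3/2}$. Two summations by parts, together with $K\le CN$, give $K(x)\le CN(1+N|x|)^{-4}$ for $|x|\le1$. Since $Y_k^v-v(\omega_k)Z_k=Y_k^{v-v(\omega_k)}$, inequality (5.7) yields
$$\frac1N\sum_k\mathbb E|Y_k^v-v(\omega_k)Z_k|^2=\frac1N\int_{-1}^1K(x)\sum_k\big(v(\omega_k+x)-v(\omega_k)\big)^2dx\le\frac{CV}N .$$
It remains to use $\big||Y_k|-u_k|Z_k|\big|\le|Y_k-v(\omega_k)Z_k|$. ∎

The next lemma compares the two losses, although the ratio $f/h^2$ may be unbounded.

**Lemma 5.4.** *If $f\not\equiv0$ satisfies (3.2) and $h\in\mathcal K_A$, then*
$$\Delta(f;h^2)\le C(A,B,\nu)\,\|\sqrt f-h\|^2 .$$

**Proof.** For a positive function $w$ with integrable logarithm,
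$$\big\langle|\log w-\langle\log w\rangle_I|\big\rangle_I=2\big\langle(\log w-\langle\log w\rangle_I)_+\big\rangle_I\le2\langle w\rangle_Ie^{-\langle\log w\rangle_I}.$$
So on every dyadic interval, $\log f$ has mean oscillation at most $2B$, and $z=\log(f/h^2)$ has mean oscillation at most $b=2B+4A$. The dyadic John–Nirenberg inequality [14] states that then $\langle|z-\langle z\rangle_I|^t\rangle_I^{1/t}\le C(t)b$ for all $t<\infty$. By Hölder's inequality and (3.2),
$$\int_If\,|z-\langle z\rangle_I|\le C\int_If. \tag{5.8}$$

Let $E=\{f>4h^2\}$. Outside $E$, the integrand of $\Delta(f;h^2)$ is at most $C(\sqrt f-h)^2$. On $E$ it is at most $fz$, and $f\le4(\sqrt f-h)^2$. It therefore suffices to prove that $\int_Efz\le C\int_Ef$.

The maximal dyadic intervals $I$ with $|E\cap I|>|I|/4$ are disjoint and cover $E$ up to a null set. Fix one of them. If $I\ne[0,1]$, maximality gives $|E\cap I|\le|I|/2$. Then $z\le\log4$ on half of $I$, whence $\langle z\rangle_I\le\log4+2b$. If $I=[0,1]$, then $\langle z\rangle_I\le\log B+4\log A$. In both cases (5.8) gives
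$$\int_{E\cap I}fz\le C\int_If .$$

By Markov's inequality, $\log f\ge\langle\log f\rangle_I-16B$ on $I$ outside a set of measure at most $|I|/8$. Using (3.2) again,
$$\int_{E\cap I}f\ge\frac{e^{-16B}}{8B}\int_If .$$
Combine the last two inequalities and sum over $I$. ∎

### 5.3 Proof of Theorem 3.2

**Choice of a reference partition.** Up to a factor $9$, the infimum defining $\Lambda_n(f)$ may be restricted to admissible partitions. Indeed, if a dyadic interval $J$ of length $1/N$ is subdivided into cells $I$, then
$$E_r(f,J)+\frac{\langle f\rangle_J}n\le\frac{9\langle f\rangle_J}n\le\frac9n\sum_{I\subset J}\langle f\rangle_I .$$

Fix an admissible $\mathcal P$, and let $\Lambda=\sum_{I\in\mathcal P}(E_r(f,I)+\langle f\rangle_I/n)$. Let $v$ be the best piecewise polynomial approximation of $\sqrt f$ on $\mathcal P$, and use the notation of Lemma 5.3. By (5.6), $V\le Cn\Lambda$. Thus
$$U=u+\varepsilon+\delta,\qquad\varepsilon_k=u_k(\zeta_k-1),\qquad\|u-\sqrt f\|^2+\mathbb E\|\delta\|^2\le C\Lambda. \tag{5.9}$$
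The variables $\zeta_k-1$ are independent, centred and sub-Gaussian.

Refine $\mathcal P$ by repeatedly bisecting every cell $J$ with $|J|>1/N$ and $\sup_J|v|>2\inf_J|v|$. Call the result $\mathcal Q$. If a bisected cell $J$ lies $d$ generations below $I\in\mathcal P$, then by (5.6),
$$\sup_J|v|\le2\big(\sup_J|v|-\inf_J|v|\big)\le C2^{-d}\sup_I|v| .$$
There are at most $2^d$ such cells in $I$. Hence, with $b_J=\max_Ju^2$,
$$\sum_{J\in\mathcal Q}b_J\le CV\le Cn\Lambda. \tag{5.10}$$
On each $J\in\mathcal Q$ we have $b_J/4\le u^2\le b_J$. Moreover, either $J$ contains a single point $\omega_k$, or $v$ does not change sign on $J$. Therefore $u\in V_{\mathcal Q}$.

**The basic inequality.** Let $\mathcal T$ be the common refinement of $\widehat{\mathcal P}$ and $\mathcal Q$. Each of its cells belongs to one of these two partitions, so $\operatorname{pen}(\mathcal T)\le\operatorname{pen}(\widehat{\mathcal P})+\operatorname{pen}(\mathcal Q)$. By the definition of $\widehat{\mathcal P}$,
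$$\|\hat h-u\|^2\le2\int_0^1(\varepsilon+\delta)(\hat h-u)+\operatorname{pen}(\mathcal Q)-\operatorname{pen}(\widehat{\mathcal P}).$$
Since $\hat h-u\in V_{\mathcal T}$, it follows that
$$\tfrac12\|\hat h-u\|^2\le4\|\Pi_{\mathcal T}\varepsilon\|^2+4\|\delta\|^2+2\operatorname{pen}(\mathcal Q)-\operatorname{pen}(\mathcal T).$$
Now $\frac12u^2\zeta^2-\delta^2\le U^2\le2u^2\zeta^2+2\delta^2$. Also $N^{-1}\sum_I\langle\delta^2\rangle_I\le\|\delta\|^2$ for every admissible partition. Hence
$$\tfrac12\|\hat h-u\|^2\le\frac1N\sum_{I\in\mathcal T}T_I+\frac{4\lambda}N\sum_{J\in\mathcal Q}\langle u^2\zeta^2\rangle_J+(4+5\lambda)\|\delta\|^2, \tag{5.11}$$
where
$$T_I=4N\|\Pi_I\varepsilon\|^2-\frac\lambda2\langle u^2\zeta^2\rangle_I$$
and $\Pi_I$ is the projection onto the polynomial vectors supported on $I$. By (5.9) and (5.10), the last two terms of (5.11) have expectation at most $C\Lambda$.

**The stochastic term.** Fix $J\in\mathcal Q$. If $b_J=0$, then $T_I=0$ for all $I\subset J$, so assume $b_J>0$. For $I\subset J$, the variable $N\|\Pi_I\varepsilon\|^2$ is a sum of at most $r+1$ terms
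$$\Big(\sum_ka_ku_k(\zeta_k-1)\Big)^2,\qquad\sum_ka_k^2=1 .$$
Each inner sum is sub-Gaussian with variance factor at most $Cb_J$. So there is $t=t(r)>0$ such that
$$\mathbb E\exp\big(8tN\|\Pi_I\varepsilon\|^2/b_J\big)\le2 .$$
By convexity, and since $|Z_1|^2$ is a standard exponential variable,
$$\mathbb E\exp\big(-\tfrac{t\lambda}4\langle\zeta^2\rangle_I\big)\le\mathbb E\exp\big(-\tfrac{t\lambda}4\zeta_1^2\big)=(1+t\lambda/\pi)^{-1}.$$
Take $\lambda_0=31\pi/t$. As $u^2\ge b_J/4$ on $J$, the Cauchy–Schwarz inequality gives $\mathbb Ee^{tT_I/b_J}\le1/4$.

The variables $T_I$ attached to disjoint cells are independent. With $\mathcal S$ ranging over the admissible partitions of $J$, we obtain
$$\mathbb E\exp\Big(\frac t{b_J}\max_{\mathcal S}\sum_{I\in\mathcal S}T_I\Big)\le\sum_{\mathcal S}4^{-\#\mathcal S}\le\frac12 .$$
The last inequality follows by induction on the depth of the tree, from $\frac14+(\frac12)^2=\frac12$. By Jensen's inequality, $\mathbb E\max_{\mathcal S}\sum_{I\in\mathcal S}T_I\le0$. Summing over $J$ shows that the first term on the right of (5.11) has non-positive expectation. With (5.9), this proves (3.1).

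If $\sqrt f\in\mathcal K_A$, then $\|\hat h_A-\sqrt f\|\le\|\hat h-\sqrt f\|$ by convexity. Lemma 5.4 now gives (3.3). ∎

### 5.4 Proof of Theorem 3.3

Let $\alpha=M/M_c$ if $q=\infty$, and fix any $\alpha\in(0,1/(2s+1))$ if $q<\infty$. By Lemma 5.1, the hypotheses of Theorem 3.2 hold uniformly over the class. For $q<\infty$, the condition $\sqrt f\in\mathcal K_A$ with $A$ large follows from (3.2) and $\int_0^1\sqrt f\ge e^{-M/2}$. It remains to show that $\Lambda_n(f)\le C\eta_n(s,\alpha)$.

Take $d_I$ from Lemma 5.2. Starting from $[0,1]$, bisect an interval $I$ of length $2^{-j}$ whenever $d_I^2>2^j/n$. Since $d_I\le C$, this happens only if $2^j\le Cn$. At most $C(n2^{-j})^{p/2}$ intervals are bisected at level $j$, so their union $D_j$ satisfies
$$|D_j|\le C\min\{1,\,n^{p/2}2^{-j(1+p/2)}\}.$$
Every final cell satisfies $E_r(f,I)\le\langle f\rangle_I/n$. The means of $f$ over the two halves of an interval add up to twice its mean over the interval. By (5.2),
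$$\Lambda_n(f)\le\frac2n\Big(\int_0^1f+2\sum_j2^j\int_{D_j}f\Big)\le\frac Cn\sum_{2^j\le Cn}2^j\min\{1,\,n^{p/2}2^{-j(1+p/2)}\}^{1-\alpha}.$$

Define the real number $j_*$ by $2^{j_*}=n^{1/(2s+1)}$. The terms with $j\le j_*$ contribute $O(n^{-2s/(2s+1)})$. Since $1+p/2=(2s+1)/(2s)$, the others contribute at most
$$Cn^{-\frac{2s}{2s+1}}\sum_{j>j_*,\ 2^j\le Cn}2^{\theta(j-j_*)},\qquad\theta=\frac{(2s+1)\alpha-1}{2s}.$$
The sum is $O(1)$ if $\theta<0$, $O(\log n)$ if $\theta=0$, and $O(n^{\alpha-1/(2s+1)})$ if $\theta>0$. These are the three cases of $\eta_n(s,\alpha)$. ∎

### 5.5 Proof of Theorem 3.1

The upper bounds are given by Theorem 3.3. By (2.1), it suffices to prove the lower bounds for the Hellinger loss. Let $P_f$ be the law of a sample with mean zero and spectral density $f$. Let $\mathrm{KL}$ denote the divergence between probability measures. We first need a bound on this divergence that is insensitive to poles.

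**Proposition 5.5.** *Let $f=e^g$ and $\tilde f=e^{\tilde g}$ be integrable, with $\|g-\tilde g\|_\infty\le C_0$. Then $\mathrm{KL}(P_f,P_{\tilde f})\le C(C_0)\,n$. If moreover $\tilde f\in F^{1/p}_{p,\infty}(M)$ and $\tilde g_l=0$ whenever $2^l>n$, then*
$$\mathrm{KL}(P_f,P_{\tilde f})\le C(C_0,M,\psi)\,n\,\|g-\tilde g\|^2 .$$

**Proof.** Let $d\mu=\frac12\tilde f\,d\omega$ on $[-1,1]$, and let $\mathcal H$ be the span of $e^{i\pi t\omega}$, $1\le t\le n$, in $L_2(\mu)$. Diagonalizing the two covariance matrices simultaneously gives an orthonormal basis $Q_1,\dots,Q_n$ of $\mathcal H$ such that
$$\mathrm{KL}(P_f,P_{\tilde f})=\frac12\sum_{i=1}^n\big(\theta_i-\log(1+\theta_i)\big),\qquad\theta_i=\int(f/\tilde f-1)|Q_i|^2d\mu .$$
Since $|\log(1+\theta_i)|\le C_0$, the first assertion follows. By Jensen's inequality we also have
$$\mathrm{KL}(P_f,P_{\tilde f})\le C\sum_i\theta_i^2\le C\int(g-\tilde g)^2\sum_i|Q_i|^2\,d\mu. \tag{5.12}$$

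Summing (5.4) over $2^l\le n$ shows that $\tilde f(\omega)\le C(1+n|x|)^C\tilde f(\omega-x)$ for $|x|\le1$. This holds for the even extension too, since reflection does not increase distances.

Let $\chi$ be smooth, compactly supported and equal to $1$ on $[-1,1]$. The kernel $H(x)=\sum_t\chi(t/n)e^{i\pi tx}$ satisfies $|H(x)|\le C(m)\,n(1+n|x|)^{-m}$ on $[-1,1]$ for every $m$. Every $Q\in\mathcal H$ satisfies $Q(\omega)=\frac12\int_{-1}^1Q(\omega-x)H(x)\,dx$. If $\int|Q|^2d\mu=1$, the Cauchy–Schwarz inequality gives
$$|Q(\omega)|^2\le\frac12\int_{-1}^1\frac{|H(x)|^2}{\tilde f(\omega-x)}\,dx\le\frac{Cn}{\tilde f(\omega)} .$$
The supremum of the left side over such $Q$ is $\sum_i|Q_i(\omega)|^2$. Substituting in (5.12) finishes the proof. ∎

The last display is an estimate for a Christoffel function, of a kind known for doubling weights (Mastroianni and Totik [16]).

We also use the Bretagnolle–Huber inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$ (see [21, Lemma 2.6]). For any estimator $h^*$ of $\sqrt f$ and any measurable set $J$, it implies
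$$\mathbb E_f\int_J(h^*-\sqrt f)^2+\mathbb E_{\tilde f}\int_J\Big(h^*-\sqrt{\tilde f}\Big)^2\ge\frac14e^{-\mathrm{KL}(P_f,P_{\tilde f})}\int_J\Big(\sqrt f-\sqrt{\tilde f}\Big)^2. \tag{5.13}$$

**An extremal pole.** Let $\alpha=M/M_c$ and $L\ge1$. Let $x_0$ maximize $S_L$. By Lemma 2.1, for all $l\le L$,
$$S_l(x_0)\ge S_L(x_0)-\max S_{L-l}\ge\kappa_pl-C. \tag{5.14}$$
For $l_0\le l<L$, choose $g_l$ attaining the maximum (2.2) at $x_0$ and using only wavelets that do not vanish at $x_0$. Put $g^L=\sum_{l_0\le l<L}g_l$.

Consider the disjoint arcs
$$\Gamma_l=x_0+(2^{-l-1},2^{-l})\pmod 1,\qquad1\le l\le L .$$
On $\Gamma_l$, the levels $i>l+l_0$ vanish, and the levels $l\le i\le l+l_0$ contribute a bounded amount. By (5.4), the levels $i<l$ contribute at least $MS_l(x_0)-C$. Hence, with $c$ independent of $l$ and $L$,
$$e^{g^L}\ge c\,2^{\alpha l}\quad\text{on }\Gamma_l. \tag{5.15}$$

**Lower bounds in parts 1 and 3.** We apply Assouad's method on several arcs at once. Put $\ell=\log_2n$ and
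$$j(l)=l+\Big\lfloor\frac{\ell-l}{2s+1}\Big\rfloor .$$
Let $\mathcal L\subset\{1,\dots,L\}$ be such that
$$j(l)\ge L\quad\text{and}\quad j(l)-l\ge l_0+3\qquad\text{for all }l\in\mathcal L. \tag{5.16}$$
In particular $2^{j(l)}\le n$. For each $l\in\mathcal L$, choose a family $\mathcal W_l$ of wavelets of level $j(l)$ with disjoint supports inside $\Gamma_l$, such that
$$c\,2^{j(l)-l}\le\#\mathcal W_l\le2^{j(l)-l}.$$
For signs $\sigma=(\sigma_w)$, let
$$f_\sigma=\exp\Big(g^L+\frac\epsilon{\sqrt n}\sum_{l\in\mathcal L}\sum_{w\in\mathcal W_l}\sigma_ww\Big).$$

The coefficients $c_{j(l),k}$ contributed by $\mathcal W_l$ have $\ell_p$ norm at most
$$\epsilon\,(2^{j(l)}/n)^{1/2}\,2^{s(j(l)-l)}=\epsilon\big(2^{(2s+1)(j(l)-l)}\,2^l/n\big)^{1/2}\le\epsilon .$$
Each level is used by at most $C(s)$ values of $l$. By (5.16), none of these levels is used by $g^L$. So for a small constant $\epsilon>0$, all the $f_\sigma$ belong to $F^s_{p,\infty}(M)$.

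Suppose that $\sigma$ and $\sigma'$ differ only at $w\in\mathcal W_l$. Proposition 5.5 gives $\mathrm{KL}(P_{f_\sigma},P_{f_{\sigma'}})\le C$. By (5.15),
$$\int_{\operatorname{supp}w}\big(\sqrt{f_\sigma}-\sqrt{f_{\sigma'}}\big)^2=4\int_0^1e^{g^L}\sinh^2\Big(\frac{\epsilon w}{2\sqrt n}\Big)\ge\frac{c\,2^{\alpha l}}n .$$
Apply (5.13) on each support, sum over $w$ and average over $\sigma$. For every estimator $h^*$, this gives
$$\max_\sigma\mathbb E_{f_\sigma}\|h^*-\sqrt{f_\sigma}\|^2\ge\frac cn\sum_{l\in\mathcal L}2^{j(l)-l}2^{\alpha l}\ge c\,n^{-\frac{2s}{2s+1}}\sum_{l\in\mathcal L}2^{l(\alpha-\frac1{2s+1})}.$$

For large $n$, each of the following choices satisfies (5.16).

- Take $L=1$ and $\mathcal L=\{1\}$. The bound is $cn^{-2s/(2s+1)}$. Here $g^L=0$ and only one level is used, so the $f_\sigma$ lie in $F^s_{p,q}(M)$ for every $q$.
- Take $L=\lfloor\ell/(2s+1)\rfloor$ and $\mathcal L=\{1,\dots,L\}$. For $\alpha=1/(2s+1)$, the bound is $cn^{-2s/(2s+1)}\log n$.
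- Take $L=\lfloor\ell-(2s+1)(l_0+3)\rfloor$ and $\mathcal L=\{L\}$. The bound is $cn^{-(1-\alpha)}$.

This proves parts 1 and 3.

**Part 2.** Let $\alpha\ge1$, fix $n$, and let $L\to\infty$. By (5.14), there is a level $l_1\ge l_0$, bounded independently of $L$, with $\Phi_p(2^{l_1}x_0)\ge\kappa_p/2$. By (5.4), there is a constant $l_2$ such that $g_{l_1}\ge M\kappa_p/4$ on $\Gamma_l$ for all $l\ge l_2$.

The functions $f=\exp(g^L)$ and $\tilde f=\exp(g^L-g_{l_1})$ are bounded and belong to $F^s_{p,\infty}(M)$. By Proposition 5.5, $\mathrm{KL}(P_f,P_{\tilde f})\le Cn$, uniformly in $L$. By (5.15),
$$\Big\|\sqrt f-\sqrt{\tilde f}\Big\|^2\ge c\sum_{l=l_2}^L2^{(\alpha-1)l}\longrightarrow\infty .$$
Inequality (5.13) shows that the minimax risk is infinite. ∎

**The case $s<1/p$.** Take $f=\exp\big(\frac M22^{-j(s+1/2-1/p)}\psi_{j,0}\big)$ and $\tilde f=e^{M/2}f$. Both lie in $F^s_{p,q}(M)$, and $\mathrm{KL}(P_f,P_{\tilde f})\le Cn$. As $j\to\infty$,
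$$\Big\|\sqrt f-\sqrt{\tilde f}\Big\|^2=c\int_0^1f\ge c\,2^{-j}\exp\big(c\,2^{j(1/p-s)}\big)\longrightarrow\infty .$$
The remark of Section 3.1 follows from (5.13). ∎
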